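\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\K}{\mathrm{k}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Xb}{\overline{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{\LARGE \bf A Short Proof of Conjecture Consistency\\ in Asymmetric Information Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In conjectural online learning (\textsc{col}), a player of a stochastic game keeps a Bayesian posterior over finitely many conjectures about its opponent. The main theorem of Li, Hammar, Stadler, and Zhu says that the excess Kullback-Leibler (\textsc{kl}) divergence of the conjectures, averaged under this posterior, vanishes almost surely. Their proof combines martingale convergence, Kronecker's lemma, and an estimate for a ratio of exponential sums. We give a proof in two short steps that needs none of these. The first step averages the logarithm of Bayes' rule, and the second applies the Cauchy-Schwarz inequality. A finite-time bound follows at no extra cost. We state as a hypothesis a variance bound that the original proof uses but the original statement omits, and we show by example that the theorem is false without it.
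\end{abstract}

\section{Introduction}
A player in an asymmetric information stochastic game (\textsc{aisg}) seldom knows what its opponent believes or how it plans. Conjectural online learning (\textsc{col}), introduced by Li, Hammar, Stadler, and Zhu \cite{col}, has the player act on a conjecture drawn from a finite set and revise the odds of the conjectures by Bayes' rule. Every conjecture may be wrong, so the best one can expect is that the posterior favors those that predict the player's feedback best. This property, called asymptotic consistency, is the main theorem of that paper \cite[Thm.~1]{col}.

The difficulty is that the target moves. Conjectures drive actions, and actions change the law of the feedback, so the best conjecture need never settle. The proof in \cite{col}, like the earlier one of Esponda, Pouzo, and Yamamoto \cite{epy} for a single agent, deals with this in two stages. It first proves a law of large numbers for the log-likelihoods, using an auxiliary weighted martingale, the martingale convergence theorem, and Kronecker's lemma. It then splits the conjectures at a threshold, bounds the numerator and the denominator of the posterior separately, and tunes the threshold against a second tolerance.

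This paper asks: \textit{how much of that machinery does consistency need?} Very little, it turns out. In logarithmic form, Bayes' rule is linear in the divergences, so it can be averaged directly. What remains is a sample mean of noise, and the square of that mean has summable increments. \textbf{Our contributions} are the following.
\begin{enumerate}
\item We prove the consistency theorem (Thm.~\ref{thm:main}) from first principles. The proof uses no martingale limit theorem, maximal inequality, subsequence, or partition of the conjectures.
\item We obtain a pathwise inequality that gives the rate $O(t^{-1/2})$ in expectation (Cor.~\ref{cor:rate}).
\item We correct the hypotheses. The proof in \cite{col} tacitly takes the divergences to be finite and the log-likelihoods to have bounded variance. Section~\ref{sec:case} shows that the printed statement can fail when either is missing. Both are automatic if the observation kernel has full support.
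\end{enumerate}

\section{Conjectural Learning in Stochastic Games}
Consider a two-player \textsc{aisg} with finite sets of states, actions, and observations, and with transition kernel $f$. Fix a player $\K$, with observation kernel $z$. At time $t$ it holds a belief $\mathbf{b}_t$ about the hidden state and a posterior $\mu_t$ on a set $\Theta$ of conjectures. Each $\ell\in\Theta$ specifies a strategy $\widehat{\pi}^{\ell}_t$ for the opponent; for instance, $\ell$ may be the opponent's lookahead horizon.

In \textsc{col} \cite[Alg.~1]{col}, play at $t=1$ follows given base strategies. At each later time, the player samples a conjecture from $\mu_t$ and computes its strategy $\pi_t$ by rollout against it. That is, it minimizes the expected discounted cost over its lookahead horizon plus the cost-to-go of its previous strategy. It then receives the feedback $\I_{t+1}$, consisting of its own action and a new observation, and updates its belief under the sampled conjecture.

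\subsection{Objective and Subjective Feedback}
Let $\pr$ be the law of the play, and let $\F_t$ be generated by both players' histories and sampled conjectures up to time $t$. The \textit{objective} law of the next feedback is
\[
p_t(\mathbf{i})\triangleq\pr[\I_{t+1}=\mathbf{i}\mid\F_t].
\]
Its \textit{subjective} law under the conjecture $\ell$ is
\begin{multline}\label{eq:q}
q_t^{\ell}(a,o)\triangleq\pi_t(a|\mathbf{b}_t)\sum_{s,a',s'}\mathbf{b}_t(s)\,\widehat{\pi}^{\ell}_t(a'|\mathbf{b}_t)\\
\times f(s'|s,a,a')\,z(o|s'),
\end{multline}
and the posterior evolves by
\begin{equation}\label{eq:bayes}
\mu_{t+1}(\ell)\propto\mu_t(\ell)\,q_t^{\ell}(\I_{t+1}).
\end{equation}
Our proof uses only that $q_t^\ell$ is an $\F_t$-measurable distribution. It therefore applies to any parameterization of the opponent and any information structure.

The one-step \textsc{kl} divergence of $\ell$ is
\[
d_t(\ell)\triangleq\sum_{\mathbf{i}:\,p_t(\mathbf{i})>0}p_t(\mathbf{i})\ln\frac{p_t(\mathbf{i})}{q_t^{\ell}(\mathbf{i})}\in[0,\infty].
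\]
In \cite{col}, this divergence is written as a function of the two players' joint belief, and $K(\ell,\nu)$ is its integral against an occupancy measure $\nu$. For the empirical occupancy measure $\nu_t$ of the first $t$ joint beliefs, the integral is a time average:
\[
K_t(\ell)\triangleq K(\ell,\nu_t)=\frac1t\sum_{\tau=1}^{t}d_\tau(\ell),\qquad K_t^\star\triangleq\min_{\ell\in\Theta}K_t(\ell).
\]

\subsection{Misspecified Bayesian Learning}
Concentration of a posterior on \textsc{kl} minimizers goes back to Berk \cite{berk} for i.i.d.\ data. Esponda and Pouzo \cite{ep} extend it to games in which behavior stabilizes. The closest predecessor of the theorem in \cite{col} is \cite[Thm.~1]{epy}, which does not need behavior to stabilize. It treats finitely many actions and a compact parameter set, and it assumes a square-integrable envelope for the log-likelihood ratios. Fudenberg, Lanzani, and Strack \cite{fls} give pathwise concentration bounds relative to the empirical distribution of outcomes. Consistency results for later variants of \textsc{col} appear in \cite{hlsz,mobal}. Like \cite{col}, we consider only finite $\Theta$.

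Both of our steps have classical sources. The first is an instance of the Gibbs variational principle, which Zhang \cite{zhang}, among others, uses to bound divergences averaged under a posterior. The conclusion of the second is Rajchman's strong law for uncorrelated variables, usually proved by passing to the perfect squares and filling the gaps \cite[Thm.~5.1.2]{chung}. We prove it directly, by a discrete form of the familiar bound $2\int|gg'|$ on the variation of $g^2$. The slow movement of sample means, on which this rests, is also the idea behind \cite{del}. What we add is the observation that these two computations make up an entire proof.

\section{Conjecture Consistency}
\subsection{Consistency Gap and Its Limit}
The quantity studied in \cite[Thm.~1]{col} is the \textit{consistency gap}
\begin{equation}\label{eq:gap}
G_t\triangleq\sum_{\ell\in\Theta}\big(K_t(\ell)-K_t^\star\big)\,\mu_{t+1}(\ell).
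\end{equation}
Conjectures of posterior mass zero contribute nothing to the sum. We set $G_t=\infty$ if $\mu_{t+1}$ is undefined or gives positive mass to a conjecture with $K_t(\ell)=\infty$. The standing assumption of \cite{col} is as follows; we will not use part (\textit{iii}).

\begin{assumption}\label{as:prior}
(\textit{i}) The set $\Theta$ is finite; (\textit{ii}) $\alpha\triangleq\min_{\ell}\mu_1(\ell)>0$; and (\textit{iii}) at each belief, every feasible feedback has positive probability under some conjecture.
\end{assumption}

Define the noise in the log-likelihood ratio by
\begin{equation}\label{eq:noise}
X_t(\ell)\triangleq\ln\frac{p_t(\I_{t+1})}{q_t^{\ell}(\I_{t+1})}-d_t(\ell)
\end{equation}
if $d_t(\ell)<\infty$, and by $X_t(\ell)\triangleq0$ otherwise. Its sample mean is $\Xb_t(\ell)\triangleq t^{-1}\sum_{\tau=1}^{t}X_\tau(\ell)$.

\begin{assumption}\label{as:var}
There is $\sigma<\infty$ such that $\E[X_t(\ell)^2]\le\sigma^2$ for all $t$ and $\ell$.
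\end{assumption}

Assumption~\ref{as:var} is not listed in \cite{col}, but the proof there relies on it. The proof of \cite[Lem.~1]{col} bounds the second moment of the centered objective log-likelihood, uniformly in $t$, and takes the subjective case to be the same. Those two bounds together imply Assumption~\ref{as:var}. The second one, however, does not follow from Assumption~\ref{as:prior}, and neither does the theorem (Section~\ref{sec:case}). The appendix verifies Assumption~\ref{as:var} for two classes of games.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:prior} and~\ref{as:var},
\[
\lim_{t\to\infty}\sum_{\ell\in\Theta}\big(K_t(\ell)-K_t^\star\big)\,\mu_{t+1}(\ell)=0
\]
on almost every history along which this sum is eventually finite. In particular, if all $d_t(\ell)$ are finite, the limit holds almost surely.
\end{theorem}

The proviso excludes only histories on which $G_t=\infty$ infinitely often, where convergence is impossible. Conjectures with zero likelihoods are allowed, and neither the strategies nor the measures $\nu_t$ have to converge. The proof below is complete.

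\begin{proof}
Discard the null event that $p_t(\I_{t+1})=0$ for some $t$. Whenever $d_t(\ell)<\infty$, \eqref{eq:noise} then reads
\begin{equation}\label{eq:lik}
q_t^\ell(\I_{t+1})=p_t(\I_{t+1})\,e^{-d_t(\ell)-X_t(\ell)}>0.
\end{equation}
So if all $d_t(\ell)$ are finite, the posterior is always defined and $G_t$ is always finite. It remains to prove the first claim.

\textit{Step 1: average the logarithm of Bayes' rule.}
Fix $t$ with $G_t<\infty$, and let $\ell^\star$ minimize $K_t$. The function $K_t$ is finite at $\ell^\star$ and at every $\ell$ in the support of $\mu_{t+1}$. Computing the log-odds of $\ell^\star$ against such an $\ell$ from \eqref{eq:bayes} and \eqref{eq:lik} gives
\begin{multline*}
K_t(\ell)-K_t^\star=\frac1t\ln\frac{\mu_1(\ell)}{\mu_{t+1}(\ell)}+\frac1t\ln\frac{\mu_{t+1}(\ell^\star)}{\mu_1(\ell^\star)}\\
+\Xb_t(\ell^\star)-\Xb_t(\ell).
\end{multline*}
Average over $\ell\sim\mu_{t+1}$. The first logarithm has average at most $0$, because $\ln x\le x-1$. The second is at most $\ln(1/\alpha)$. Hence
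\begin{equation}\label{eq:key}
0\le G_t\le\frac{\ln(1/\alpha)}{t}+2\max_{\ell\in\Theta}|\Xb_t(\ell)|.
\end{equation}

\textit{Step 2: the noise vanishes.}
Fix $\ell$, drop it from the notation, and let $\|\cdot\|$ be the norm of $L^2(\pr)$. Each $X_t$ is $\F_{t+1}$-measurable with $\E[X_t\mid\F_t]=0$, so the $X_t$ are orthogonal. Therefore
\[
\|\Xb_t\|\le\frac{\sigma}{\sqrt t},\qquad
\|\Xb_{t+1}-\Xb_t\|=\frac{\|X_{t+1}-\Xb_t\|}{t+1}\le\frac{2\sigma}{t}.
\]
By the Cauchy-Schwarz inequality,
\[
\E\big|\Xb_{t+1}^2-\Xb_t^2\big|\le\|\Xb_{t+1}-\Xb_t\|\,\|\Xb_{t+1}+\Xb_t\|\le\frac{4\sigma^2}{t^{3/2}}.
\]
Thus $\sum_t|\Xb_{t+1}^2-\Xb_t^2|$ has finite expectation, and so $\Xb_t^2$ converges almost surely. Since $\E[\Xb_t^2]\to0$, the limit is $0$ by Fatou's lemma. As $\Theta$ is finite, the right side of \eqref{eq:key} tends to $0$ almost surely.
\end{proof}

\subsection{Finite-Time Analysis}
Step 1 does not use Assumption~\ref{as:var}. Inequality \eqref{eq:key} therefore gives consistency on every history where the divergences are finite and the law of large numbers of \cite[Lem.~1]{col} holds, whatever the reason it holds. It also gives a rate.

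\begin{corollary}\label{cor:rate}
Under Assumptions~\ref{as:prior} and~\ref{as:var}, if all one-step divergences are finite, then for every $t\ge1$,
\[
\E[G_t]\le\frac{\ln(1/\alpha)}{t}+2\sigma\sqrt{\frac{|\Theta|}{t}}.
\]
\end{corollary}
\begin{proof}
Take expectations in \eqref{eq:key} and use $(\E\max_\ell|\Xb_t(\ell)|)^2\le\sum_\ell\|\Xb_t(\ell)\|^2\le|\Theta|\sigma^2/t$.
\end{proof}

\section{Case Study: Failures of Consistency}\label{sec:case}
This section plays no part in the proof. It presents two games that satisfy Assumption~\ref{as:prior} and in which $G_t$ fails to vanish. The first shows that Assumption~\ref{as:var} cannot be deleted from Thm.~\ref{thm:main}, and the second shows the same for the finiteness proviso. In both, $\Theta=\{1,2\}$ is a set of lookahead horizons and the prior is uniform.

\subsection{Bounded Divergence and Unbounded Variance}
The state is $(u,w,y)\in\{0,1\}^3$ and starts at $(1,1,0)$. Both players observe only $y$. At every step, $u$ is multiplied by an independent fair bit. The opponent has actions $1,2,3$, and player $\K$ has two actions.
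\begin{itemize}
\item \textit{Wait}: the next $y$ is $0$, and $w$ is multiplied by an independent fair bit.
\item \textit{Test}: the next $y$ is $w$, $1-w$, or an independent Bernoulli$(1/3)$ bit, according as the opponent plays $1$, $2$, or $3$. Then $w$ is reset to $1$.
\end{itemize}
All costs are zero, so every action is a rollout minimizer. Break the ties as follows. An opponent with horizon $\ell$ always plays $\ell$, and the true horizon is $3$. Player $\K$ tests exactly at the times $t_n=(n+1)!$, $n\ge1$; put $t_0=0$.

Waiting reveals nothing and testing resets $w$. Hence the player's belief is the true conditional law of the state, whichever conjecture is sampled. The belief gives probability $2^{1-t}$ to $u=1$, so it determines $t$, and the testing schedule is a pure strategy on the belief space.

Waiting adds nothing to the divergences and leaves the posterior unchanged. At the $n$th test, $w=1$ has probability $\epsilon_n\triangleq2^{-(t_n-t_{n-1}-1)}\in(0,\frac12]$. The outcome $y=1$ thus has probability $\epsilon_n$ under conjecture $1$, probability $1-\epsilon_n$ under conjecture $2$, and objective probability $1/3$. In particular, Assumption~\ref{as:prior} holds.

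Let $L_n\triangleq\ln(1/\epsilon_n)$. The $n$th test has divergence at most $L_n$ under either conjecture, and it moves the posterior log-odds by at most $L_n$. It follows that $K_t(\ell)\le\ln2$ for all $t$ and $\ell$. Moreover, $L_n/t_n\to\ln2$ while $\sum_{m<n}L_m=o(t_n)$, so the latest test dominates all earlier ones. Its divergences are $\frac13L_n+O(1)$ and $\frac23L_n+O(1)$, which gives
\[
K_{t_n}(1)\to\tfrac13\ln2,\qquad K_{t_n}(2)\to\tfrac23\ln2.
\]
Conjecture $2$ is therefore the worse one. Yet the test outcomes are independent, so almost surely infinitely many of them equal $1$. Each such outcome moves the log-odds by at least $L_n-\ln2$ toward conjecture $2$. Along these tests $\mu_{t_n+1}(2)\to1$, and hence
\[
\limsup_{t\to\infty}G_t\ge\tfrac13\ln2\quad\text{almost surely.}
\]

\subsection{Infinite Divergence}
A \textsc{kl} divergence averaged under a posterior can stay infinite, as noted in \cite[Sec.~3]{zhang}. In \textsc{col}, this can happen regardless of how ties are broken.

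Take states $s_1,s_2,s_3,\mathsf{H},\mathsf{T}$, the last two absorbing, and a discount factor $\gamma\in(0,1)$. Both players observe only whether the state is $\mathsf{T}$, and a player who observes $\mathsf{T}$ puts all its belief there. Player $\K$ has one action, and the opponent has actions $\mathsf{S}$ and $\mathsf{C}$. Play starts at $s_1$ and moves to $s_2$. There, $\mathsf{S}$ leads to $\mathsf{H}$ or $\mathsf{T}$ with equal probability, while $\mathsf{C}$ leads to $s_3$, which always leads to $\mathsf{H}$. The only nonzero costs are the opponent's at $s_3$: it pays $1$ for $\mathsf{S}$ and $-1$ for $\mathsf{C}$. Its base strategy is always $\mathsf{S}$.

At $s_2$, the action $\mathsf{S}$ has rollout cost $0$. The action $\mathsf{C}$ has rollout cost $\gamma$ with horizon $1$ and $-\gamma$ with horizon $2$. So horizon $1$ plays $\mathsf{S}$ and horizon $2$ plays $\mathsf{C}$. Let the true horizon be $1$. Then $d_2(2)=\infty$, because conjecture $2$ rules out $\mathsf{T}$. All other one-step divergences are zero, and both assumptions hold, with $\sigma=0$.

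With probability $1/2$, play enters $\mathsf{H}$, after which the feedback is uninformative. On this event, $\mu_{t+1}(2)=2/3$, $K_t(2)=\infty$, and $K_t^\star=0$ for all $t\ge2$. Thus $G_t=\infty$ for all $t\ge2$.

\section{Conclusion}
Conjecture consistency follows from one pathwise inequality: the gap is at most $\ln(1/\alpha)/t$ plus twice the largest sample mean of the noise in absolute value. Under the variance bound on which the original proof also depends, these sample means vanish by the Cauchy-Schwarz inequality. The argument does not depend on how actions are chosen, so it remains valid if rollout is replaced by another planner, provided the variance bound still holds. We have not revisited the equilibrium analysis of \cite{col}.

\begin{thebibliography}{10}
\bibitem{col} T.~Li, K.~Hammar, R.~Stadler, and Q.~Zhu, ``Conjectural online learning with first-order beliefs in asymmetric information stochastic games,'' arXiv:2402.18781, 2024.

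\bibitem{epy} I.~Esponda, D.~Pouzo, and Y.~Yamamoto, ``Asymptotic behavior of Bayesian learners with misspecified models,'' \emph{J. Econ. Theory}, vol.~195, 2021. Numbering as in arXiv:1904.08551.

\bibitem{berk} R.~H. Berk, ``Limiting behavior of posterior distributions when the model is incorrect,'' \emph{Ann. Math. Statist.}, vol.~37, pp.~51--58, 1966.

\bibitem{ep} I.~Esponda and D.~Pouzo, ``Berk-Nash equilibrium: A framework for modeling agents with misspecified models,'' \emph{Econometrica}, vol.~84, pp.~1093--1130, 2016.

\bibitem{fls} D.~Fudenberg, G.~Lanzani, and P.~Strack, ``Pathwise concentration bounds for Bayesian beliefs,'' \emph{Theoretical Economics}, vol.~18, pp.~1585--1622, 2023.

\bibitem{hlsz} K.~Hammar, T.~Li, R.~Stadler, and Q.~Zhu, ``Automated security response through online learning with adaptive conjectures,'' arXiv:2402.12499, 2024.

\bibitem{mobal} K.~Hammar and T.~Li, ``Online incident response planning under model misspecification through Bayesian learning and belief quantization,'' in \emph{Proc. AISec}, 2025. arXiv:2508.14385.

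\bibitem{zhang} T.~Zhang, ``From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation,'' \emph{Ann. Statist.}, vol.~34, pp.~2180--2210, 2006.

\bibitem{chung} K.~L. Chung, \emph{A Course in Probability Theory}, 2nd ed. Academic Press, 1974.

\bibitem{del} H.~Davenport, P.~Erd\H{o}s, and W.~J. LeVeque, ``On Weyl's criterion for uniform distribution,'' \emph{Michigan Math. J.}, vol.~10, pp.~311--314, 1963.
\end{thebibliography}

\section*{Appendix: Sufficient Conditions for Assumption~\ref{as:var}}
Suppose there is a constant $C\ge1$ such that $p_t(\mathbf{i})\le Cq_t^\ell(\mathbf{i})$ whenever $q_t^\ell(\mathbf{i})>0$. On the event $d_t(\ell)<\infty$, put $r=p_t/q_t^\ell$ on the support of $p_t$. Then
\[
\E[X_t(\ell)^2\mid\F_t]\le\sum_{\mathbf{i}:\,p_t(\mathbf{i})>0}p_t(\mathbf{i})\ln^2r(\mathbf{i})\le\ln^2C+1.
\]
Indeed, the terms with $r\ge1$ add up to at most $\ln^2C$, and each term with $r<1$ equals $q_t^\ell\,r\ln^2r\le q_t^\ell$. Off that event, $X_t(\ell)=0$. So Assumption~\ref{as:var} holds. Such a constant $C$ exists in the following two cases.

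\textit{1) Full-support observations.} If $z(o|s)\ge\delta>0$ for all $o$ and $s$, then \eqref{eq:q} gives $q_t^\ell(a,o)\ge\delta\,\pi_t(a|\mathbf{b}_t)\ge\delta\,p_t(a,o)$. We may take $C=1/\delta$, and all divergences are finite. For these games, \cite[Thm.~1]{col} holds exactly as printed.

\textit{2) Repeated games with pure strategies.} In the repeated \textsc{aisg}s of \cite[Sec.~III-B]{col}, the state is redrawn from a fixed law at each stage, and the belief is a function of the latest observation. If the played and conjectured strategies are pure, the subjective probabilities range over a fixed finite set. We may take $C$ to be the reciprocal of its least positive element.

\end{document}
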